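\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PNS}{\mathrm{PNS}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\bin}{\mathrm{bin}}
\newcommand{\J}{\mathcal{J}}

\title{Mediators Count in Pairs: Sharp Bounds on\\ Probabilities of Causation in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shu, Lei, and Li used covariates and mediators to narrow the bounds on multivalued probabilities of causation. In their simulations, the gain from covariates persists as the number $n$ of levels grows, while the gain from a mediator disappears. This leaves open whether the formulas or the mediators themselves lose their power. We answer the question for the sharp bounds, in the same model of uniformly random probability tables. Without the diagram, the sharp upper bound on the probability of necessity and sufficiency $\PNS(n)$ is $(1+o(1))/n$. One mediator, pure or partial, leaves this unchanged, and any fixed number of covariates gives $(1+o(1))/n^2$. A chain of $L$ pure mediators gives
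\[
n^{-1-\lfloor L/2\rfloor}
\]
up to logarithmic factors. Every second mediator therefore gains a factor of $n$, and four mediators outperform any set of covariates. We also find the exact exponent for every sequence of pure and partial mediators. For an arbitrary Markovian diagram, we show that the exponent lies between $m/2$ and $m+1$, where $m-1$ is the number of mediators that lie on all causal paths from treatment to outcome.
\end{abstract}

\section{Introduction}

Probabilities of causation (PoCs) were defined by \citet{pearl}, and \citet{tian} found their sharp bounds from experimental and observational data. \citet{mueller} narrowed these bounds with covariates and mediators. For multivalued treatments and outcomes, \citet{lipearl} gave recursive bounds and \citet{swl} gave closed forms, which \citet{shuli} proved sharp when no diagram is assumed.

Less is known when a diagram is available. \citet{dhm} obtained sharp bounds for chains of binary mediators, and \citet{demuru} treated one binary mediator with a binary treatment and a general outcome. \citet{xie} combined information on confounders and mediators. In principle, sharp bounds are the optima of polynomial programs \citep{zhang}, but these programs do not reveal how much a diagram helps as the variables acquire more levels.

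\citet{sll} derived multivalued bounds for covariates, a partial mediator, and a pure mediator, and tested them on random tables. As $n$ went from $3$ to $5$, the share of instances improved rose from $89\%$ to almost $100\%$ for covariates. It fell from $84\%$ to $1\%$ for a pure mediator and was essentially zero for a partial mediator. These figures raise two questions. Could a better formula rescue the mediator bounds? And are mediators really less informative than covariates in high dimensions?

Consider a trial of an anticoagulant with many dose levels and a finely graded outcome. The investigators could record more baseline characteristics. Alternatively, they could trace the pathway from dose to plasma concentration, enzyme inhibition, and clotting activity. To compare these plans, one needs the width of the sharp bound under each diagram. We determine the order of that width for typical distributions. The first mediator on the pathway is asymptotically useless, whatever formula is applied. The second brings the bound down to the level reached by covariates, and each further pair gains another factor of $n$.

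\subsection*{Key Contributions}
\begin{itemize}
\item We determine the exponent of the sharp bound for every sequence of pure and partial mediators (Theorem~\ref{main}). It increases without limit along a pathway, whereas it stops at $2$ for covariates.
\item We bound the exponent from both sides for every Markovian diagram, in terms of the variables that lie on all causal paths (Theorem~\ref{general}). A diagram can beat a single covariate by a power of $n$ only if it has a mediator of this kind and the query involves a constant fraction of the treatment levels.
\item We find the leading constant for the structures studied by \citet{sll} (Theorems~\ref{cov} and~\ref{one}). No valid bound based on a single mediator retains a constant relative gain.
\end{itemize}

\section{Preliminaries}

Let $G$ be a fixed directed acyclic graph with a directed path from $X$ to $Y$. Every variable takes values in $[n]=\{1,\dots,n\}$, and we identify $x_j$ and $y_j$ with $j$. For $2\le k\le n$, the target is
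\[
\PNS(k)=P({y_1}_{x_1},\dots,{y_k}_{x_k}).
\]
Non-descendants of $X$ are \emph{covariates}. Variables on directed paths from $X$ to $Y$ are \emph{active}, and active variables other than $X$ and $Y$ are \emph{mediators}.

Each variable $V$ has a table $P(v\mid a)$, whose \emph{rows} $a$ are the configurations of its parents. A \emph{response function} for this table is a random map $F_V$ from rows to $[n]$ with $P(F_V(a)=v)=P(v\mid a)$. A compatible Markovian structural causal model (SCM) is a family of independent response functions, one for each variable. The tables determine all observational and experimental distributions, but they leave the dependence between $F_V(a)$ and $F_V(a')$ free. The \emph{sharp upper bound} $U_k$ is the maximum of $\PNS(k)$ over compatible SCMs.

As in the simulations of \citet{sll}, the rows of all tables are independent and uniform on the simplex:
\[
P(v\mid a)=\frac{\xi_{a,v}}{\sum_{v'}\xi_{a,v'}},\qquad \xi_{a,v}\ \text{independent }\mathrm{Exp}(1).
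\]
A statement holds \emph{with high probability} (w.h.p.) if its probability over the tables tends to one as $n\to\infty$, where $k$ may depend on $n$. Such a statement covers all but a vanishing fraction of the parameter space. No distribution is placed on the SCM, which is optimized after the tables are drawn. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\log n$.

\begin{definition}[Bottlenecks and links]
The \emph{bottlenecks} $X=V_0,V_1,\dots,V_m=Y$ are the variables that lie on every directed path from $X$ to $Y$, in causal order. \emph{Link $i$} is the part of the diagram between $V_{i-1}$ and $V_i$. It is \emph{narrow} if $V_i$ has exactly one active parent, which must then be $V_{i-1}$, and \emph{wide} otherwise. We write $b$ for the number of narrow links.
\end{definition}

\section{Sharp Bounds with a Causal Diagram}

All proofs appear in the appendix. We start with the benchmark against which a diagram is measured.

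\begin{theorem}\label{base}
W.h.p.\ the set of values of $\PNS(k)$ over compatible SCMs is $[0,U_k]$. If $Y$ has a parent other than $X$, then w.h.p.\ the sharp upper bound that uses only $P(y_x)$ and $P(x,y)$ equals $(1+o(1))/n$.
\end{theorem}

Thus $U_k$ is the width of the sharp interval, and $nU_k$ is asymptotically the fraction of the width that remains after the diagram is used.

\subsection{Non-descendant Covariates}

\begin{theorem}\label{cov}
Suppose that $G$ has no mediators and that $Y$ has a parent other than $X$. Then $E\,U_k=1/(k(n-1)+1)$, and w.h.p.\ $U_k=(1+o(1))/(kn)$.
\end{theorem}

One covariate gains a factor of $k$, and further covariates add nothing to first order.

\subsection{Mediation}

\subsubsection*{One Partial or Pure Mediator}

\begin{theorem}\label{one}
Let $G$ be $X\to Z\to Y$, with or without the arrow $X\to Y$. When that arrow is present, allow also a common cause of $X$ and $Z$. For every $2\le k\le n$, w.h.p.
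\[
U_k=\frac{1+o(1)}{n}.
\]
\end{theorem}

Hiding the common cause only enlarges the set of compatible models. By Theorem~\ref{base}, the conclusion therefore also holds when it is unobserved.

\subsubsection*{Sequences of Mediators}

\begin{definition}[Mediation sequence]
Link $i$ is \emph{plain} if $V_{i-1}$ is the only parent of $V_i$. It is \emph{partially mediated} if $V_{i-1}$ is a parent of $V_i$, and $V_i$ has a second parent $Z$ such that every parent of $V_i$ other than $Z$ is a parent of $Z$. A \emph{mediation sequence} is a diagram with at least one mediator in which every link is plain or partially mediated.
\end{definition}

Plain links are narrow and partially mediated links are wide. The simplest partially mediated link is the triangle formed by $V_{i-1}\to Z\to V_i$ and $V_{i-1}\to V_i$. The following is our main result.

\begin{theorem}\label{main}
Fix $\varepsilon>0$ and let $k\ge(\frac12+\varepsilon)n$. For every mediation sequence, w.h.p.
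\[
U_k=\tilde\Theta\big(n^{-m+\lfloor b/2\rfloor}\big).
\]
In particular, for the chain $X\to Z_1\to\dots\to Z_L\to Y$ with $L\ge1$,
\[
U_k=\tilde\Theta\big(n^{-1-\lfloor L/2\rfloor}\big).
\]
The second formula also holds for every series of plain links and triangles, with $L\ge1$ the total number of mediators.
\end{theorem}

The role of parity is easiest to see in a chain with $k=n$. The target event says that $L+1$ independent random maps compose to the identity, so each must be a permutation. Two random tables can be decomposed into about $n$ permutations each, matched as mutual inverses. This gives probability about $1/n$. To do equally well, three tables would need families of permutations that are nearly closed under composition, and random tables put almost no mass on such families. The theorem says that cancelling links in pairs is optimal up to logarithmic factors, among all compatible SCMs.

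The effect cannot be seen in queries with few treatment levels, including the classical case $k=2$.

\begin{theorem}\label{small}
For a chain of any fixed number $L\ge1$ of pure mediators and $k=o(\log n)$, w.h.p.\ $U_k=(1+o(1))/n$.
\end{theorem}

\subsection{Arbitrary Diagrams}

\begin{theorem}\label{general}
Fix any diagram $G$, an integer $s\ge1$, and $\varepsilon>0$. The following hold w.h.p.
\begin{enumerate}
\item[(a)] If $k\ge(\frac12+\varepsilon)n$, then $U_k=\tilde O\big(n^{-m+\lfloor b/2\rfloor}\big)$.
\item[(b)] If $k\ge(\frac1{s+1}+\varepsilon)n$, then $U_k=\tilde O\big(n^{-m/(s+1)}\big)$.
\item[(c)] If $k\le n/s$, then $U_k=\tilde\Omega\big(n^{-(m-1)/s}/(kn)\big)$.
\end{enumerate}
\end{theorem}

For $k=n$, parts (a) and (c) give
\[
m-\lfloor b/2\rfloor-o(1)\ \le\ \frac{\log(1/U_n)}{\log n}\ \le\ m+1+o(1).
\]
Mediation sequences attain the left end, and the diagrams of Theorem~\ref{cov} attain the right end. If $m=1$ or $k=o(n)$, part (c) gives $U_k\ge n^{-o(1)}/(kn)$. In these cases no arrangement of mediators and covariates beats one covariate by a power of $n$. Conversely, if $k=\Omega(n)$, part (b) shows that enough bottlenecks beat it by any prescribed power.

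\section{Examples}

\subsection{Baseline Characteristics or a Pathway}

Table~\ref{tab} lists the options for the anticoagulant trial, with $k=n$. Every diagram in the table has the same benchmark $1/n$, so the rows are comparable.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Causal knowledge & Typical width of the sharp interval\\
\midrule
Diagram ignored & $(1+o(1))\,n^{-1}$\\
One pure or partial mediator & $(1+o(1))\,n^{-1}$\\
Any fixed number of covariates & $(1+o(1))\,n^{-2}$\\
Two or three pure mediators in a chain & $\tilde\Theta(n^{-2})$\\
Four or five pure mediators in a chain & $\tilde\Theta(n^{-3})$\\
Any diagram with no bottleneck mediator & $\tilde\Omega(n^{-2})$\\
\bottomrule
\end{tabular}
\caption{Sharp bounds on $\PNS(n)$.}\label{tab}
\end{table}

When $X$ has no parents, these results transfer to the other PoCs of \citet{swl}. In every compatible SCM,
\begin{gather*}
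\mathrm{PSub}(k,p)=P(x_p)\,\PNS(k),\qquad \mathrm{PRep}(n,q)=P(x_q)\,\PNS(n),\\
\mathrm{PN}(k,k+1,k+1)=P(x_{k+1})\,\PNS(k+1).
\end{gather*}

\subsection{An Exceptional Distribution}

Suppose that every table entry in a chain equals $1/n$. Let each response function add an independent uniform shift modulo $n$. Then $\PNS(n)=1/n$, however long the chain is. Theorem~\ref{main} must therefore exclude some distributions. Its proof uses the many small, irregularly placed entries of a typical table.

\section{Comparison with Simulated Results}

We compare the theorems with the figures reported by \citet{sll}. For covariates and $n=k=4,5$, Theorem~\ref{cov} gives mean upper bounds $1/13\approx0.0769$ and $1/21\approx0.0476$. Their simulated mean widths are $0.0769$ and $0.0477$. For a pure mediator, their mean gain in the upper bound is $0.0583$, $0.0137$, and $0.0003$ at $n=3,4,5$. By Theorem~\ref{one}, the relative gain would tend to zero even if their formula were replaced by the sharp bound. Their ranking of covariates above mediators is thus correct for one mediator. Theorem~\ref{main} shows that it reverses for longer pathways.

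\section{Conclusion}

For typical high-dimensional distributions, the value of a causal diagram is governed by its bottlenecks. Covariates give a single factor of $k$, one mediator gives asymptotically nothing, and a pathway gives a factor of $n$ per pair of mediators when $k\ge(\frac12+\varepsilon)n$. These statements are asymptotic and concern uniformly distributed tables. The logarithmic factors are not optimized, so they are not numerical bounds for small $n$. The exact exponent remains open for general diagrams, and for chains when $k$ is a constant fraction of $n$ below one half.

\appendix
\section{Technical Appendix}

Throughout, $n$ is large, and $c,K$ denote positive constants that may depend on $G,s,\varepsilon$ and may change from line to line. A response function is what probabilists call a grand coupling. \citet{gh} study the coalescence of grand couplings, including those of random transition matrices; we do not use their results.

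\subsection{Lemmas for constructing models}

The tables have polynomially many entries. Standard tail bounds give the following facts w.h.p.
\begin{itemize}
\item Every row sum $\sum_v\xi_{a,v}$ is $(1+o(1))n$.
\item Every table entry is at most $\Delta=K\log n/n$.
\item Given polynomially many sets $J$ of size at least $n^{1/3}$, chosen independently of a table, $P(J\mid a)=(1+o(1))|J|/n$ uniformly in $a$ and $J$.
\end{itemize}
For a binomial variable $B$ with mean $\mu$, we use $P(B\le\mu/2)\le e^{-\mu/8}$, and $P(B\ge x)\le2^{-x}$ for $x\ge6\mu$.

\begin{lemma}\label{fill}
For each row $a$, suppose we are given disjoint sets $J\subseteq[n]$ and disjoint events $E_{a,J}\subseteq[0,1]$ of measure at most $P(J\mid a)$. Then some response function $F$, driven by a uniform noise on $[0,1]$, satisfies $F(a)\in J$ on $E_{a,J}$ for all $a,J$.
\end{lemma}

\begin{proof}
Treat each row separately. Divide $E_{a,J}$ among $v\in J$ in proportion to $P(v\mid a)$. Divide the rest of $[0,1]$ so as to supply the missing mass of each $v$.
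\end{proof}

Fix $\eta>0$ and an integer $M$. Put $\gamma_e=-\log(1-e/M)$ for $0\le e<M$, and let $\bin(\xi)$ be the largest $e$ with $\gamma_e\le\xi$. The bin of an exponential variable is uniform, and $\bar\gamma=\frac1M\sum_e\gamma_e$ tends to $1$ as $M\to\infty$. W.h.p., every table entry whose $\xi$ has bin $e$ is at least
\[
\omega_e=\frac{\gamma_e}{(1+\eta)n}.
\]

\begin{lemma}\label{pair}
Fix a permutation $\pi$ of $[n]$. W.h.p., two independent random $n\times n$ tables have independent response functions $F,F'$ with $P(F'\circ F=\pi)\ge(1-o(1))/n$.
\end{lemma}

\begin{proof}
Color each pair $(j,z)$ by $(\bin(\xi_{j,z}),\bin(\xi'_{z,\pi(j)}))$. Each color class is a random bipartite graph of density $p=M^{-2}$. W.h.p.\ it contains $d=\lfloor(1-\eta)pn\rfloor$ edge-disjoint perfect matchings. This is standard (see \citealp{fk}), and we recall the argument.

By max-flow min-cut and K\H{o}nig's theorem, it suffices that there are at least $d(|S|+|T|-n)$ edges between any sets $S,T$ on opposite sides. W.h.p.\ all degrees are at least $(1-\eta/2)pn$, and there are at least $(1-\eta)p|S||T|$ edges whenever $|S|,|T|\ge\eta pn/2$. For such large sets, use $|S||T|\ge n(|S|+|T|-n)$. If instead $|S|<\eta pn/2$ and $|S|+|T|>n$, then $T$ misses fewer than $\eta pn/2$ vertices, so each vertex of $S$ has at least $d$ neighbors in $T$. The case of small $T$ is symmetric.

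For each chosen matching $\sigma$, of color $(e,e')$, reserve an event of probability $\omega_e$ on which $F=\sigma$, and an event of probability $\omega_{e'}$ on which $F'=\pi\circ\sigma^{-1}$. No table entry is used twice, so the reserved masses total at most one and Lemma~\ref{fill} applies. Then
\[
P(F'\circ F=\pi)\ge d\sum_{e,e'}\omega_e\omega_{e'}=\frac{(1-\eta-o(1))\,\bar\gamma^2}{(1+\eta)^2n}.
\]
Finally, $\eta$ is arbitrarily small and $M$ is arbitrarily large.
\end{proof}

\begin{lemma}\label{steer}
Fix a permutation $\pi$ and a partially mediated link $i$ with mediator $Z$. W.h.p.\ there are independent response functions for $Z$ and $V_i$ with the following property. On an event of probability at least $(1-o(1))/n$ that depends only on their noises, $V_i=\pi(V_{i-1})$ for every configuration of the parents of $Z$.
\end{lemma}

\begin{proof}
This is a discretized comonotone coupling. A row $a$ of $Z$ determines the value $u$ of $V_{i-1}$ and the configuration $a'$ of the parents of $V_i$ other than $Z$. Using the table of $V_i$, put
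\[
J_{a,e}=\{z:\bin(\xi_{(a',z),\pi(u)})=e\}.
\]
These sets are independent of the table of $Z$ and w.h.p.\ have size $(1+o(1))n/M$. Hence $P(J_{a,e}\mid a)\ge(1-\eta)/M$. Take disjoint events $E_e$ of this probability, and let $F_Z(a)\in J_{a,e}$ on $E_e$ for all $a$. Let $F_{V_i}(a',z)=\pi(u)$ on $[0,\omega_e)$ whenever $z\in J_{a,e}$. The desired event has probability at least
\[
\sum_e\frac{1-\eta}{M}\,\omega_e=\frac{(1-\eta)\bar\gamma}{(1+\eta)n}.\qedhere
\]
\end{proof}

\subsection{Lemmas for bounding all models}

Let $S$ be a list of maps $[n]\to[n]$. A \emph{word} is a composition of at most $m$ members of $S$, the empty word being the identity. Let $\J$ be a family of disjoint nonempty subsets of $[n]$, each of size at most $s$. A map $h:[n]\to[n]$ is \emph{completed} by $(S,\J)$ if there are words $A,B$ such that
\[
B(h(A(j)))=j\quad\text{for all }j\le k,
\]
and at least $\varepsilon n$ of the fibers $B^{-1}(j)$, $j\le k$, belong to $\J$.

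The first lemma says that no response function of a random table puts much mass on maps that can be completed from a short list.

\begin{lemma}\label{compress}
W.h.p., every table in $G$ has the following property. Let $S$ be any list of $r\ge1$ maps, and let $\J$ be as above. Let $\rho_1,\dots,\rho_q$, $1\le q\le n$, be any maps from $[n]$ to rows, such that each row lies in the image of at most $\lambda$ of them. Then every response function $F$ satisfies
\[
\frac1q\sum_{l=1}^qP(F\circ\rho_l\text{ is completed})\le K\left(\frac{\lambda(r+q)\log^2n}{qn}\right)^{1/s}.
\]
\end{lemma}

\begin{proof}
Define $w_0>0$ by $w_0^s=K_0\lambda(r+q)\log^2n/(qn)$, where $K_0\ge1$ is chosen at the end. We may assume $w_0<1$, since otherwise the claim is trivial. Then $r\le n^2$ and $w_0\ge1/n$.

\emph{Step 1: a large set with a short description contains a light entry.}
For an index $l$ and words $A,B$, put
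\[
\Gamma(l,A,B)=\{(l,\rho_l(A(j)),B^{-1}(j)):\ j\le k,\ B^{-1}(j)\in\J\}.
\]
A \emph{description} consists of $S$, $\J$, the maps $\rho_l$, a list of $\ell\ge1$ items $(l,A,B)$, and a threshold in $[\ell]$. It specifies the set $D$ of pairs $(a,J)$ for which some triple $(l,a,J)$ occurs at least the threshold number of times among the $\ell$ sets $\Gamma$. For given $r\le n^2$, $q\le n$, and $\ell$, the number of descriptions is at most
\[
n^{nr}(n+1)^n\,n^{|G|nq}\,\big(q(r+1)^{2m}\big)^\ell\,\ell\ \le\ e^{K_1\Lambda},\qquad\Lambda=((r+q)n+\ell)\log n,
\]
where $|G|$ is the number of variables. We claim that w.h.p., for all descriptions and all $w>0$,
\begin{equation}\label{light}
P(J\mid a)\ge\frac{w}{12n}\ \text{ for all }(a,J)\in D\quad\Longrightarrow\quad|D|\min(w,w^s)\le K_2\Lambda.
\end{equation}
We may assume that all row sums are at least $n/2$. The hypothesis then gives $\sum_{v\in J}\xi_{a,v}\ge w/24$ for all $(a,J)\in D$. These sums are independent, because the members of $\J$ are disjoint. Each has at most $s$ terms, so it exceeds $w/24$ with probability at most $\exp(-c_1\min(w,w^s))$, where $c_1=c_1(s)>0$. Indeed, the negative logarithm of the Gamma$(s)$ tail at $u$ is positive and continuous, is asymptotic to $u^s/s!$ at zero, and is asymptotic to $u$ at infinity.

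For a fixed description with $D\ne\emptyset$, apply this at the value of $w$ for which $|D|\min(w,w^s)=K_2\Lambda$. By monotonicity in $w$, the description violates \eqref{light} with probability at most $e^{-c_1K_2\Lambda}$. Take $c_1K_2=K_1+1$. The union bound is $\sum_{r,q,\ell\ge1}e^{-\Lambda}=o(1)$, which proves the claim. From now on, fix a table satisfying \eqref{light}.

\emph{Step 2: heavily used entries have a short description.}
For each completed map, fix witnessing words $A,B$. Let $\Gamma_l(F)$ be the corresponding set $\Gamma(l,A,B)$ if $F\circ\rho_l$ is completed, and the empty set otherwise. The \emph{load} of $(l,a,J)$ is $P((l,a,J)\in\Gamma_l(F))$. This event forces $F(a)\in J$, so the load is at most $P(J\mid a)$. At most $qn^2$ triples have positive load. With
\[
\mu=\sum_lP(F\circ\rho_l\text{ is completed}),
\]
the loads sum to at least $\varepsilon n\mu$.

Let $\nu(w)$ count the triples of load at least $w/n$. Fix $w\in[w_0,n]$ with $\nu(w)>0$, and draw $N=\lceil40n\log n/w\rceil$ independent copies of $F$. For every copy and every $l$ for which the composite is completed, list the witnessing item $(l,A,B)$. By Markov's inequality, the list has length at most $2\mu N$ with probability at least $1/2$.

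The number of occurrences of each triple is binomial. Except with probability $n^3\cdot n^{-5}$, every triple of load at least $w/n$ occurs at least $Nw/(2n)$ times, and no triple of load below $w/(12n)$ does. Choose an outcome with all these properties, and use the threshold $\lceil Nw/(2n)\rceil$. The resulting set $D$ satisfies the hypothesis of \eqref{light}, and $\nu(w)\le\lambda|D|$. Since $\min(w,w^s)\ge w\,w_0^{s-1}$, we get
\[
\nu(w)\le K_3\lambda w_0^{1-s}\left(\frac{(r+q)n\log n}{w}+\frac{\mu n\log^2n}{w^2}\right),
\]
where $K_3$ does not depend on $K_0$.

\emph{Step 3: integration.}
Use $\nu(w)\le qn^2$ for $0<w<w_0$, and $\log(n/w_0)\le2\log n$. Then
\[
\varepsilon n^2\mu\le\int_0^n\nu(w)\,dw\le qn^2w_0+\frac{2K_3}{K_0}qn^2w_0+\frac{K_3}{K_0}n^2\mu.
\]
Taking $K_0\ge2K_3/\varepsilon$ gives $\mu/q\le4w_0/\varepsilon$.
\end{proof}

The second lemma is the source of the parity. An edge of a $d$-partite hypergraph has one vertex in each part. For a set $W$ of vertices outside part $i$, let $\cl_i(W)$ be the set of vertices in part $i$ that lie in an edge whose other vertices are all in $W$. The sampling step below follows the idea used by \citet{kt} for locally decodable codes.

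\begin{lemma}\label{parity}
Let $\kappa\ge1$ and $1\le g\le\sqrt N$. Suppose that a $d$-partite hypergraph has parts of size at most $N$, and that $|\cl_i(W)|\le\kappa(|W|+g)$ for all $i$ and $W$. Then it has at most
\[
K_d\,\kappa^{d^2}N^{\lfloor d/2\rfloor}g^{\,d\bmod2}
\]
edges, where $K_d$ depends only on $d$.
\end{lemma}

\begin{proof}
For $d=0$ there is at most one edge. For $d=1$, take $W=\emptyset$. Let $d\ge2$, and put $p=1/(4d\kappa)$ and $R=\lceil p^{1-d}\rceil$. The hypothesis survives the deletion of edges, and we always discard isolated vertices.

Suppose that the largest part, say part $i$, has $N'>4\kappa g$ vertices. We claim that some vertex $v$ of this part does not lie in $R$ edges that are pairwise disjoint outside $v$. Otherwise, form $W$ by keeping each vertex of the other parts independently with probability $p$. Each $v$ then belongs to $\cl_i(W)$ with probability at least $1-(1-p^{d-1})^R>1/2$. This contradicts
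\[
E\,|\cl_i(W)|\le\kappa(pdN'+g)\le N'/2.
\]

For such a vertex $v$, take a maximal family of edges through $v$ that are disjoint outside $v$. It covers fewer than $dR$ other vertices, and every edge through $v$ contains one of them. So every edge through $v$ contains one of at most $dR$ pairs $\{v,u\}$. Delete these edges and repeat. After at most $dN$ rounds, every part has at most $4\kappa g$ vertices. At most $(4\kappa g)^d$ edges remain, which is within the claimed bound because $g^2\le N$.

Each deleted edge contains one of at most $d^2RN$ pairs. The edges containing a given pair, with that pair removed, form a $(d-2)$-partite hypergraph. It satisfies the hypothesis with $3\kappa$ in place of $\kappa$, since $|W|+2+g\le3(|W|+g)$. Apply induction, noting that $R=O(\kappa^{d-1})$ and $(d-1)+(d-2)^2\le d^2$.
\end{proof}

\subsection{Theorem proofs}

\subsubsection*{Proof of Theorem~\ref{base}}

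All entries are below $1/2$. Choose $F_Y$ so that, in every row, the value $1$ occurs only on $[0,\frac12)$ and the value $2$ only on $[\frac12,1]$. Then $\PNS(k)=0$. The laws of the response functions range over a product of polytopes, on which $\PNS(k)$ is continuous. Its range is therefore $[0,U_k]$.

Consider a weighted average of the rows of a table, with weights that are independent of the table and at most $n^{-1/2}$. By Bernstein's inequality, w.h.p.\ all its entries are $(1+o(1))/n$, simultaneously for polynomially many such averages. This applies to $P(y_x)$, since a parent of $Y$ other than $X$ takes any given value with probability at most $\Delta$.

It also applies to $P(y\mid x)$. If $X$ has no parents, this equals $P(y_x)$. Otherwise, the same argument gives $P(x)=(1+o(1))/n$, and the weights $P(a,x)/P(x)$ are at most $2n\Delta^2$.

By \citet[Theorem 7]{shuli}, the sharp upper bound without the diagram is the minimum of
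\[
\sum_{j\le k}P(x_j,y_j)+\sum_{j>k}P(x_j),\qquad\min_{j\le k}P({y_j}_{x_j}),\qquad\min_{\substack{I\subseteq[k]\\|I|\ge2}}\frac{\sum_{j\in I}[P({y_j}_{x_j})-P(x_j,y_j)]}{|I|-1}.
\]
The first term is at least $\sum_{j\le n}P(x_j)P(y_j\mid x_j)=(1+o(1))/n$. The second is $(1+o(1))/n$. The third is at least $(1-o(1))/n$, because $P(x_j)\le\Delta$.\qed

\subsubsection*{Proof of Theorem~\ref{cov}}

Let $z$ range over the configurations of the parents of $Y$ other than $X$. Then
\[
U_k=\sum_zP(z)\min_{j\le k}P(y_j\mid x_j,z).
\]
Indeed, this is the Fr\'echet bound in each stratum, and nested events attain it. Each minimum exceeds $u$ with probability $(1-u)^{k(n-1)}$. Its mean is thus $1/(k(n-1)+1)$, and its standard deviation is at most its mean. The minima are independent of each other and of the weights, and w.h.p.\ $\sum_zP(z)^2\le\Delta$. Chebyshev's inequality finishes the proof.\qed

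\subsubsection*{Proof of Theorem~\ref{one}}

Apply Lemma~\ref{pair} to the pure mediator and Lemma~\ref{steer} to the partial mediator, with $\pi$ the identity. This gives $U_k\ge U_n\ge(1-o(1))/n$. Theorem~\ref{base} gives the reverse inequality.\qed

\subsubsection*{Proof of Theorem~\ref{main}}

The upper bound is Theorem~\ref{general}(a), proved below. For the lower bound, we may take $k=n$.

Suppose that $b$ is even. Pair the first plain link with the second, the third with the fourth, and so on. By Lemma~\ref{pair}, the maps of each pair can be made mutually inverse with probability $(1-o(1))/n$. By Lemma~\ref{steer}, each of the $m-b$ other links can be made the identity with the same probability. These events involve distinct noises, and together they imply the target event. Hence $U_n\ge(1-o(1))n^{-m+b/2}$.

Suppose that $b$ is odd. In the first plain link, the entries with $\xi\ge1$ w.h.p.\ contain a perfect matching $\sigma$. Let this link equal $\sigma$ with probability at least $1/(2n)$. Treat the remaining links as before. Since there is a mediator, at least one pair or partially mediated link remains. Give one of them the target $\pi=\sigma^{-1}$, which is independent of its tables. The composition is again the identity, so $U_n\ge cn^{-m+(b-1)/2}$.

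A series of $b$ plain links and $t=m-b$ triangles has $L=b+2t-1$ mediators. Its exponent is $t+\lceil b/2\rceil=1+\lfloor L/2\rfloor$.\qed

\subsubsection*{Proof of Theorem~\ref{small}}

Identify $[k]$ with $\mathbb Z_k$. Using the table of $Y$, define for $u\in\mathbb Z_k$ and $\theta\in\{0,\dots,M-1\}^{\mathbb Z_k}$ the set
\[
J(u,\theta)=\{z\equiv u\!\!\pmod k:\ \bin(\xi_{z,j})=\theta_{u-j}\text{ for all }j\in\mathbb Z_k\}.
\]
These sets partition $[n]$. W.h.p.\ each has size $(1+o(1))n/(kM^k)=n^{1-o(1)}$. Every row of every mediator table then gives each of them probability at least $(1-\eta)/(kM^k)$.

For each mediator, reserve disjoint events of this probability, indexed by $(h,\theta)$ with $h\in\mathbb Z_k$. On event $(h,\theta)$, send each parent value $z$ into $J(z+h,\theta)$. With probability $(1-\eta)^L$, all mediators use reserved events. Given this, under treatment $j$ the last mediator takes a value $z_j\in J(j+H,\theta)$. Here $H$ is the sum of the shifts, and $\theta$ is uniform and independent of $H$. Hence $\bin(\xi_{z_j,j})=\theta_H$ for every $j$.

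For $Y$, reserve $k$ disjoint intervals of length $\omega_{M-1}$, indexed by $h\in\mathbb Z_k$. For each $z$ and $h$, put $j=z-h\in\mathbb Z_k$. Let $F_Y(z)=j$ on the initial segment of interval $h$ of length $\omega_{\bin(\xi_{z,j})}$. On the initial segment of interval $H$ of length $\omega_{\theta_H}$, all $k$ targets are met. So
\[
U_k\ge\frac{(1-\eta)^L\bar\gamma}{(1+\eta)n}.
\]
Since $\eta$ and $M$ are arbitrary, Theorem~\ref{base} completes the proof.\qed

\subsubsection*{Proof of Theorem~\ref{general}}

\paragraph{Reduction for (a) and (b).}
Fix tables that satisfy Lemma~\ref{compress} and have entries at most $\Delta$. Take any compatible SCM, and condition on the values of all covariates. This does not affect the response functions of the descendants of $X$. The bounds below are uniform in these values.

Every directed path from $X$ to $Y$ visits the bottlenecks in order. So each active variable other than $X$ lies in exactly one \emph{block} $i$, which consists of the active variables after $V_{i-1}$, up to and including $V_i$. Its active parents lie in that block or equal $V_{i-1}$. Block $i$ therefore defines a random map $H_i$ from values of $V_{i-1}$ to values of $V_i$. These maps are independent, and the target event, which we call \emph{success}, is
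\[
H_m\circ\dots\circ H_1(j)=j\quad\text{for all }j\le k.
\]
Moreover $H_i=F_{V_i}\circ\rho$, where $\rho(u)$ is the row of $V_i$ reached when $V_{i-1}=u$. The random map $\rho$ is independent of $F_{V_i}$. Conditioning on $\rho$ and using Lemma~\ref{compress} with $q=\lambda=1$ gives, for every list of $r\ge1$ maps,
\begin{equation}\label{anylink}
P(H_i\text{ is completed})\le K\big((r+1)\log^2n/n\big)^{1/s}.
\end{equation}

We also need a count of small fibers. Suppose that $B\circ h\circ A$ is the identity on $[k]$, and that $k\ge(\frac1{s+1}+\varepsilon)n$. The fibers $B^{-1}(j)$, $j\le k$, are nonempty and disjoint. If $f$ of them have size at most $s$, then $f+(s+1)(k-f)\le n$, so
\begin{equation}\label{fibers}
f\ge\varepsilon n.
\end{equation}

\paragraph{Part (a).}
Take $s=1$, and let $\J$ consist of all singletons. By \eqref{fibers}, the condition on fibers in the definition of a completed map holds automatically.

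We first improve \eqref{anylink} for a wide link. Any row lies in the image of $\rho$ with probability at most $K\log^2n/n$. To see this, suppose first that $V_{i-1}$ is a parent of $V_i$. Then the row determines $u$, and a second active parent takes its prescribed value with probability at most $\Delta$. Otherwise, for each of the $n$ values of $u$, two parents inside the block take their prescribed values with probability at most $\Delta^2$.

Draw $q=n$ independent copies of $\rho$. Except with probability at most $n^{-2}$, they satisfy the hypothesis of Lemma~\ref{compress} with $\lambda=K\log^2n$. Taking expectations over the copies gives, for wide links,
\begin{equation}\label{widelink}
P(H_i\text{ is completed})\le K(r+n)\log^4n/n^2.
\end{equation}

Put $(N_i,g_i)=(n,1)$ for narrow links and $(N_i,g_i)=(n^2,n)$ for the $t=m-b$ wide links. Draw $N_i$ independent copies of each $H_i$. Regard the copies as the vertices of an $m$-partite hypergraph whose edges are the successful tuples. The expected number of edges is $n^{b+2t}P(\text{success})$.

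Fix a set $W$ of $r$ vertices outside part $i$. Every member of $\cl_i(W)$ is completed by the list consisting of the maps in $W$ and the identity. The copies in part $i$ are independent of this list. By \eqref{anylink} and \eqref{widelink}, $|\cl_i(W)|$ is dominated by a binomial variable with mean at most $K(r+g_i)\log^4n$. Put $\kappa=6K\log^4n$. Then
\begin{equation}\label{sparse}
|\cl_i(W)|\le\kappa(|W|+g_i)\quad\text{for all }i,W,
\end{equation}
except with probability at most $m\sum_{r\ge0}(mn^2)^r2^{-\kappa(r+1)}\le n^{-2m}$.

Assume \eqref{sparse}, and project the edges onto the wide parts. Adding all $bn$ narrow vertices to $W$ shows that the projection satisfies Lemma~\ref{parity} with $N=n^2$, $g=n$, and constant $(m+1)\kappa$. So it has $\tilde O(n^t)$ edges.

Now fix one projected edge. Adding its $t$ vertices to $W$ shows that its extensions to the narrow parts satisfy Lemma~\ref{parity} with $N=n$, $g=1$, and constant $(m+1)\kappa$. So it has $\tilde O(n^{\lfloor b/2\rfloor})$ extensions.

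The hypergraph never has more than $n^{2m}$ edges. Therefore
\[
n^{b+2t}P(\text{success})\le\tilde O\big(n^{t+\lfloor b/2\rfloor}\big)+1,
\]
which proves (a).

\paragraph{Part (b).}
We use the maximal-conditioning device familiar from spread set systems \citep{alwz}. Assume that success has positive probability, and define $\theta\in(0,1)$ by
\[
\theta^{s+1}=\log^{s+3}n/n.
\]
Among all $T\subseteq[m]$ and all values $h_T$ in the support of $H_T=(H_l)_{l\in T}$, choose $(T_0,h_{T_0})$ to maximize $\theta^{|T|}P(\text{success}\mid H_T=h_T)$. If $T_0=[m]$, comparison with $T=\emptyset$ gives $P(\text{success})\le\theta^m$, as required. We show that $T_0\ne[m]$ is impossible.

Freeze $H_{T_0}=h_{T_0}$. Let $p_0>0$ be the resulting probability of success, and let $p(h_T)$ be that probability after further maps $h_T$ are fixed. By maximality,
\begin{equation}\label{spread}
p(h_T)\le\theta^{-|T|}p_0.
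\end{equation}
Let $i$ be the largest unfrozen index, and let $I$ be the set of the other unfrozen indices. The variable $p(H_i)/p_0$ has mean one and is at most $1/\theta$. By dyadic decomposition, there is $D\in[\frac12,1/\theta]$ such that
\[
\mathcal G=\{h_i:p(h_i)\ge Dp_0\}\quad\text{satisfies}\quad P(H_i\in\mathcal G)\ge\frac{c}{D\log n}.
\]

Draw $N=\lceil1/(D\theta^2)\rceil$ independent copies of $H_l$ for each $l\in I$. Note that $N\theta\ge1$. For $h_i\in\mathcal G$, let $Q$ count the tuples of copies that succeed together with $h_i$. Then $EQ=N^{|I|}p(h_i)$. Pairs of tuples that share no copy contribute at most $(EQ)^2$ to $EQ^2$. By \eqref{spread}, pairs that share exactly the copies at a nonempty set $T\subseteq I$ contribute at most
\[
N^{2|I|-|T|}\,p(h_i)\,\theta^{-|T|-1}p_0\le\frac{(EQ)^2}{(N\theta)^{|T|}\theta D}\le(EQ)^2.
\]
Hence $P(Q>0)\ge(EQ)^2/EQ^2\ge2^{-m}$. By averaging, for some choice of the copies, the maps $h_i$ with $Q>0$ have total probability at least $c/(D\log n)$.

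Let $S$ list these copies, the frozen maps, and the identity. Its length is at most $K/(D\theta^2)$. By the choice of $i$, the map $B=h_m\circ\dots\circ h_{i+1}$ is frozen. Let $\J$ consist of its nonempty fibers of size at most $s$. By \eqref{fibers}, every $h_i$ with $Q>0$ is completed by $(S,\J)$. So \eqref{anylink} gives
\[
\frac{c}{D\log n}\le K\left(\frac{\log^2n}{D\theta^2n}\right)^{1/s}.
\]
Since $D\le1/\theta$, this implies $\theta^{s+1}\le D^{1-s}\theta^2\le K\log^{s+2}n/n$. This contradicts the definition of $\theta$.

\paragraph{Part (c).}
Put $k'=\lfloor n/s\rfloor\ge k$. For $0<i<m$, fix disjoint $s$-element sets $J_i(u)$ of values of $V_i$, indexed by $u\in\mathbb Z_{k'}$. For $i\in\{0,m\}$, let $J_i(u)$ contain only the representative of $u$ in $[k']$. The values in $J_i(u)$ have \emph{label} $u$. We build an SCM in which each link tries to add a random constant to the label.

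First we assign a \emph{reading} in $\mathbb Z_{k'}$ to rows of $V_i$. If $V_{i-1}$ is a parent of $V_i$, the reading is the label of $V_{i-1}$, when it has one.

Otherwise, no single variable meets all directed paths between $V_{i-1}$ and $V_i$ in their interior, since it would be another bottleneck. By Menger's theorem, two such paths are internally disjoint. Put $\beta=\lceil\sqrt n\rceil$, and write a label $u\in\{0,\dots,k'-1\}$ as $u_1+\beta u_2$ with $0\le u_1,u_2<\beta$. The two paths will carry the two digits.

Split the values of each interior variable of these paths into $R=|G|\beta$ nearly equal classes, numbered $0,\dots,R-1$. W.h.p.\ every class has probability at least $1/(2R)$ in every row. The \emph{input} of a variable on path $e\in\{1,2\}$ is $u_e$ if its predecessor on the path is $V_{i-1}$, and is the class number of its predecessor otherwise. Reserve $\beta$ disjoint noise intervals of length $1/(2R)$, indexed by $0\le h<\beta$. On interval $h$, send the variable to the class numbered input${}+h$, whenever this is defined.

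The reading of a row of $V_i$ is $c_1+\beta c_2\bmod k'$, where $c_1,c_2$ are the classes of the last interior variables on the two paths. Suppose that $V_{i-1}$ has label $u$ and that all the path noises lie in reserved intervals. Then the class numbers never reach $R$, and the reading is $u$ plus a constant that depends only on those noises.

Next put
\[
\tau_i=\frac{n^{-1-1/s}}{\log n}\quad(0<i<m),\qquad\tau_m=\frac1{kn\log n}.
\]
For $V_i$, reserve $k'$ disjoint noise intervals of length $\tau_i$, indexed by $g\in\mathbb Z_{k'}$. On interval $g$, send a row $a$ with reading $u$ into $J_i(u+g)$, provided that $P(J_i(u+g)\mid a)\ge\tau_i$. If this inequality fails, call the step \emph{blocked}. Complete all response functions by Lemma~\ref{fill}, each using only its own table and noise. If the class probabilities of some table are too small, use any response function for that table.

Let $\Omega_0$ be the event that all the noises above lie in reserved intervals and that the added constants sum to zero modulo $k'$. This event does not depend on the tables. Given the other choices, exactly one interval of $V_m$ makes the sum zero. Hence
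\[
P(\Omega_0)\ge c\,\tau_m\prod_{0<i<m}k'\tau_i=\tilde\Omega\big(n^{-(m-1)/s}/(kn)\big).
\]
When the class probabilities are as stated, success occurs on $\Omega_0$ unless a step is blocked under one of the $k$ treatments.

Fix noises in $\Omega_0$ and a treatment. The row reached at $V_i$ does not depend on the table of $V_i$. With $J$ the set to which this row is to be sent, the probability over that table that the step is blocked is at most
\[
(2n\tau_i)^{|J|}+e^{-cn}\le\frac{K}{k\log n}.
\]
Sum over the $k$ treatments and the $m$ links. The conditional probability of a blocked step given $\Omega_0$ then has expectation $O(1/\log n)$ over the tables. By Markov's inequality, it is w.h.p.\ at most $1/2$. Therefore $U_k\ge P(\Omega_0)/2$.\qed

\end{document}
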